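\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsfonts,amsmath,amssymb,mathtools,enumerate}

\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\begin{center}
{\LARGE On reformulations without spurious minimizers\\[4pt] of quadratic functions with cubic regularization}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip\centerline{\bf Abstract}
A quadratic function of $n$ variables with cubic regularization can have a local minimizer that is not global, and a local method must then be restarted.
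We ask how many variables a reformulation of the problem needs if this is never to happen.
We allow any objective function that has the right optimal value, satisfies mild regularity conditions and can be evaluated with $p$ adaptively chosen matrix-vector products.
First, we prove that spurious valleys can be removed if and only if $p\ge2$ and at least $2(n-p)$ variables are used. This is exactly twice the number needed when such valleys are tolerated.
Then, we show that non-global stationary points cannot be removed with fewer than $n$ products, whatever the number of variables.
Finally, for smooth reformulations that are affine in the data, we prove that each direction of negative curvature guaranteed at those points costs exactly $n$ further variables.

\section{Introduction}\label{sec:intro}
The subject of this paper is the problem
\begin{equation}\label{model}
\min_{s\in\R^n}\ m_\theta(s):=c^Ts+\frac12s^TQs+\frac13\sigma\norm s^3,
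\end{equation}
where $n\ge2$, the number $\sigma>0$ is fixed, the norm is Euclidean and the data $\theta=(Q,c)$ consist of a symmetric matrix and a vector.
Cubic regularization methods solve such a problem at each iteration~\cite{np,cgt}, and on large instances they access $Q$ only through matrix-vector products.

Problem~\eqref{model} can have one local non-global minimizer~\cite{hsy,wsx}, as can the trust-region subproblem~\cite{martinez}.
Building on~\cite{lpr}, Cristofari, Dehghan Niri and Lucidi~\cite{cdl} showed how to leave any non-global stationary point $\bar s$ in closed form. Their main move is the reflection
\begin{equation}\label{reflection}
\bar s\ \longmapsto\ \bar s-2\frac{\bar s^Td}{\norm d^2}\,d
\end{equation}
along a suitable direction $d$. They deduced that a local method, restarted after each move, reaches a global minimizer in finitely many runs.

The move~\eqref{reflection} is a jump, so it is natural to ask what it would cost to do without it.
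\emph{How large must a reformulation of~\eqref{model} be if continuous descent is to be possible from every point to a global minimizer?}
In the homogeneous case the cost is zero: the Rayleigh quotient involves one vector and one product, and all its local minimizers are global.

Several reformulations are known.
The convex one of Jiang, Yue and Zhou~\cite{jyz} is small, but its definition contains the least eigenvalue of $Q$.
Lieder~\cite{lieder} uses a generalized eigenvalue problem of order $2(n+1)$.
For the trust-region subproblem, a Burer--Monteiro factorization~\cite{bm} of rank two removes the local non-global minimizer, as shown by Boumal, Voroninski and Bandeira~\cite{bvb} and, in the form closest to the one used below, by Song, Xia and Zheng~\cite{sxz}.
This doubles both the variables and the products.

The lower bounds we know of concern a prescribed construction. For example, Waldspurger and Waters~\cite{ww} and O'Carroll, Srinivas and Vijayaraghavan~\cite{osv} bound from below the rank that the Burer--Monteiro factorization requires.
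Levin, Kileel and Boumal~\cite{lkb} characterize the smooth parametrizations that preserve local minimizers or stationary points.
These results do not exclude that a few extra variables, or a merit function that is nonlinear in $Q$, could do the job for~\eqref{model}.

Here we bound all reformulations in a broad class at once, in the spirit of Yannakakis' work on linear programs~\cite{yannakakis}.
With $p$ products per evaluation, the least number of variables is $n-p$.
If spurious valleys are forbidden, then $p=1$ is impossible and the least number becomes exactly $2(n-p)$.
Moreover, a reformulation without such valleys that is affine in the data must contain a segment interpolating every reflection~\eqref{reflection}.
These are statements about objective functions and not about running times: a method with a special starting point may avoid the bad valley, as gradient descent does under the conditions of~\cite{cd}.

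Section~\ref{sec:main} defines the class of reformulations and proves the results just described.
Section~\ref{sec:stat} turns from local minimizers to stationary points.
Section~\ref{sec:concl} sums up and lists what is left open.

\section{Properties of reformulations}\label{sec:main}
We begin with some notation and a known optimality condition.
The data form a space $\Theta$ of dimension $D=n(n+3)/2$, with inner product $\ip{(Q,c),(Q',c')}=\tr(QQ')+c^Tc'$. With $\phi(s):=(\frac12ss^T,s)\in\Theta$, we have
\[
m_\theta(s)=\ip{\theta,\phi(s)}+\tfrac13\sigma\norm s^3.
\]
Let $m^*(\theta)$ be the optimal value of~\eqref{model}, let $\Sigma(\theta)$ be the set of global minimizers and let $C(\theta):=\conv\phi(\Sigma(\theta))$.
By coercivity, $m^*$ is continuous and the graph of $\Sigma$ over a compact set is compact. By Carath\'eodory's theorem, so is the graph of $C$.

\begin{theorem}[\cite{np,cgt}]\label{th:opt}
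Let $\bar s\in\R^n$ and $B=Q+\sigma\norm{\bar s}I$. The point $\bar s$ is stationary for~\eqref{model} if and only if $B\bar s=-c$. It is a global minimizer if and only if, in addition, $B\succeq0$.
\end{theorem}

Expanding around a stationary point $\bar s$ gives
\[
m_\theta(s)-m_\theta(\bar s)=\tfrac12(s-\bar s)^TB(s-\bar s)+\tfrac16\sigma(\norm s-\norm{\bar s})^2(2\norm s+\norm{\bar s}).
\]
Hence, when $B\succeq0$,
\begin{equation}\label{solset}
\Sigma(\theta)=\{s\in\bar s+\ker B:\ \norm s=\norm{\bar s}\}.
\end{equation}

\begin{definition}\label{def:ref}
Let $\Omega\subseteq\Theta$ be open and $1\le p\le n$. A reformulation on $\Omega$ with $N$ variables and $p$ products consists of a closed semialgebraic set $Z$ of dimension $N$, in any Euclidean space, and a continuous function $M\colon Z\times\Omega\to\R$ with the following properties.
\begin{enumerate}[(a)]
\item For all $\theta\in\Omega$ we have $\min_{z\in Z}M(z,\theta)=m^*(\theta)$. For each closed ball $\cB\subset\Omega$, the sublevel sets of $M$ on $Z\times\cB$ are bounded.
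\item The value $M(z,\theta)$ is a function of $z,c,Qx_1,\dots,Qx_p$, where
\[
x_j=X_j(z,c,Qx_1,\dots,Qx_{j-1})
\]
and the maps $X_j$ are semialgebraic and everywhere defined, but not necessarily continuous.
\item For each compact $K\subseteq Z$ and closed ball $\cB\subset\Omega$, there is a continuous function $\omega$, with $\omega(t)=o(t)$ as $t\to0$, such that every $(z,\theta)\in K\times\cB$ admits $g\in\Theta$ with
\begin{equation}\label{super}
M(z,\theta')\le M(z,\theta)+\ip{g,\theta'-\theta}+\omega(\norm{\theta'-\theta}),\qquad\forall\,\theta'\in\cB.
\end{equation}
\end{enumerate}
When $\Omega$ is not mentioned, $\Omega=\Theta$. We write $\Lambda(\theta)$ for the set of global minimizers of $M(\cdot,\theta)$.
\end{definition}

Condition~(c) is semiconcavity in the data. It holds if $\nabla_\theta M$ exists and is continuous, and also if $M$ is concave in $\theta$, as happens after a partial minimization of~\eqref{model}.
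The function $M$ need not be semialgebraic or differentiable in $z$, and any amount of computation may follow the products.
For instance, $m_\theta(s)+\norm{Q\nabla m_\theta(s)}^2$ is a reformulation with $n$ variables and two products.

\begin{definition}
A trap of $M(\cdot,\theta)$ is a connected component of a sublevel set $\{z\in Z:M(z,\theta)\le\ell\}$ that contains no global minimizer.
A reformulation is trap-free if it has no trap for any $\theta\in\Omega$.
\end{definition}

Traps are essentially the spurious valleys of~\cite{vbb}.
Since sublevel sets are compact, a trap lies in a relatively open and closed part of its sublevel set that misses $\Lambda(\theta)$. Minimizing over that part gives a local non-global minimizer.
So a lower bound for trap-free reformulations also applies to those whose local minimizers are all global.

We are going to prove that
\begin{enumerate}[(i)]
\item for $p\ge2$, there is a trap-free reformulation with $2(n-p)$ variables;
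\item there is none with fewer variables, and none at all for $p=1$.
\end{enumerate}

The constructions are the easy part. For $q\ge1$ and $Y\in\R^{n\times q}$, let
\begin{equation}\label{lifted}
m^{(q)}_\theta(s,Y):=c^Ts+\tfrac12s^TQs+\tfrac12\tr(Y^TQY)+\tfrac13\sigma\bigl(\norm s^2+\norm Y_F^2\bigr)^{3/2}.
\end{equation}
For $q=1$, the next statement is the cubic counterpart of the results in~\cite{bvb,sxz}.

\begin{proposition}\label{prop:lifted}
The function $m^{(q)}$ has optimal value $m^*(\theta)$. At each of its non-global stationary points, its Hessian has at least $q$ negative eigenvalues.
\end{proposition}

\begin{proof}
The function~\eqref{lifted} is itself of the form~\eqref{model}, with matrix $I_{q+1}\otimes Q$. By Theorem~\ref{th:opt}, it is minimized by $(s^*,0)$ for any $s^*\in\Sigma(\theta)$.
Let $(s,Y)$ be a non-global stationary point and $B=Q+\sigma\norm{(s,Y)}_FI$. Then $BY=0$ and $B$ has an eigenvector $v$ with negative eigenvalue, so $Y^Tv=0$.
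The directions $(0,vw^T)$, $w\in\R^q$, are therefore orthogonal to $(s,Y)$. On them the Hessian form equals $\norm w^2v^TBv$.
\end{proof}

\begin{theorem}\label{th:upper}
There are reformulations with $p$ products and
\begin{enumerate}[(i)]
\item $n-p$ variables, for $1\le p\le n$;
\item $2(n-p)$ variables and no traps, for $2\le p\le n$;
\item $2(n-p)+4$ unconstrained variables and no local non-global minimizers, for $2\le p\le n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a subspace $F\subset\R^n$, of dimension $p-1$ in case~(i) and $p-2$ in the other cases.

For (i) and (ii), let $Z$ be the set of $p$-dimensional subspaces $S\supseteq F$, represented by their orthogonal projectors. It is a compact Grassmannian of dimension $n-p$ or $2(n-p)$, respectively.
The function $M(S,\theta):=\min_{s\in S}m_\theta(s)$ is continuous, is concave in $\theta$ and is determined by $S$, $c$ and the products of $Q$ with a basis of $S$. Thus it is a reformulation.
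In case~(ii), take $S\in Z$ and a minimizer $s$ of $m_\theta$ on $S$. The members of $Z$ that contain $s$ form a connected set on which $M\le M(S,\theta)$, and one of them contains a point of $\Sigma(\theta)$. So $S$ lies in no trap.

For (iii), put $M(s,y,\theta):=\min_{u,w\in F}m^{(1)}_\theta(s+u,y+w)$ for $s,y\in F^\perp$.
This function is concave in $\theta$ and uses $Qs$, $Qy$ and the products with a basis of $F$.
If $(s,y)$ is a local minimizer and $(u,w)$ attains the minimum, then $(s+u,y+w)$ is a local minimizer of $m^{(1)}_\theta$. It is global by Proposition~\ref{prop:lifted}.
\end{proof}

We now turn to the lower bound, which has three steps. At a minimizer of $M$, the vectors $x_j$ must span a solution of~\eqref{model}. Spanning two solutions at once requires $2(n-p)$ parameters. If no point of $Z$ does so, a small change of the data creates a trap.

As is usual in matrix-vector lower bounds (see, e.g.,~\cite{bhsw}), we may assume that $x_1,\dots,x_p$ are orthonormal and that the sequence continues in the same way up to a basis $x_1,\dots,x_n$.
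Indeed, we can orthonormalize each requested vector against the previous ones. If it lies in their span, or if $j>p$, we use in its place the first coordinate vector outside that span.
This rule is semialgebraic, and the original products follow from the new ones by linearity. We write
\[
S_j:=\operatorname{span}\{x_1,\dots,x_j\},\qquad S(z,\theta):=S_p.
\]

The first step says that solutions of~\eqref{model} can be read off from the minimizers of $M$, in a way that survives limits even though $S(z,\theta)$ may be discontinuous.

\begin{lemma}\label{lem:recover}
Every reformulation on $\Omega$ has the following properties.
\begin{enumerate}[(i)]
\item If $z\in\Lambda(\theta)$ and $g$ satisfies~\eqref{super} for all $\theta'$ near $\theta$, then $g\in C(\theta)$.
\item Every $\bar\theta\in\Omega$ is the center of a closed ball $\cB\subset\Omega$ for which there is a compact set $\cR\subset Z\times\cB\times\R^n$ whose projection on $Z\times\cB$ is
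\[
\mathcal A:=\{(z,\theta):\theta\in\cB,\ z\in\Lambda(\theta)\},
\]
and such that $s\in\Sigma(\theta)\cap S(z,\theta)$ for all $(z,\theta,s)\in\cR$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) This is the argument behind Danskin's theorem. Take $u\in\Theta$ and, for small $t>0$, a point $s_t\in\Sigma(\theta+tu)$. Then
\[
m^*(\theta)+t\ip{u,\phi(s_t)}\le m^*(\theta+tu)\le M(z,\theta+tu)\le m^*(\theta)+t\ip{u,g}+o(t).
\]
A limit point $s\in\Sigma(\theta)$ of $s_t$ satisfies $\ip{u,\phi(s)}\le\ip{u,g}$. As $u$ is arbitrary, $g$ cannot be strictly separated from the compact convex set $C(\theta)$.

(ii) Choose closed balls $\cB,\cB'\subset\Omega$ centered at $\bar\theta$, with $\cB'$ strictly larger. The set $\mathcal A$ is compact by~(a). Let $\omega$ be given by~(c) for the projection of $\mathcal A$ on $Z$ and the ball $\cB'$.
Define $\cR$ as the set of triples $(z,\theta,s)$, with $(z,\theta)\in\mathcal A$ and $s\in\Sigma(\theta)$, such that
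\[
g=\frac1{D+1}\phi(s)+\frac D{D+1}h
\]
satisfies~\eqref{super} on $\cB'$ for some $h\in C(\theta)$.
All these conditions are closed and $h$ is bounded, so $\cR$ is compact.

Given $(z,\theta)\in\mathcal A$, the vector $g$ supplied by~(c) lies in $C(\theta)$ by~(i). It is thus a convex combination of $D+1$ points of $\phi(\Sigma(\theta))$, one of which has weight at least $1/(D+1)$. Hence $\cR$ projects onto $\mathcal A$.

Finally, let $(z,\theta,s)\in\cR$ and let $P$ be the orthogonal projector onto $S(z,\theta)^\perp$. By induction on $j\le p$, the data $(Q+tP,c)$ generate the same vectors $x_j$ and the same products as $(Q,c)$, hence the same value of $M(z,\cdot)$.
Using~\eqref{super} for small $t$ of both signs, we get $\ip{g,(P,0)}=0$. Since
\begin{equation}\label{proj}
\ip{\phi(x),(P,0)}=\tfrac12\norm{Px}^2\ge0,\qquad\forall\,x\in\R^n,
\end{equation}
it follows that $Ps=0$.
\end{proof}

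The second step concerns the so-called hard case. For $1\le r\le n-1$, let $H_r$ be the set of data of the form
\[
Q=B-\lambda I,\qquad c=-Bs_0,
\]
where $B\succeq0$ has a kernel $E$ of dimension $r$, $s_0\in E^\perp$ and $0<\sigma\norm{s_0}<\lambda$.
The parameters $E$, $B|_{E^\perp}$, $s_0$ and $\lambda$ are determined by $\theta$ and are subject only to open conditions. So $H_r$ has, near each of its points, dimension
\begin{equation}\label{dimH}
r(n-r)+\binom{n-r+1}2+(n-r)+1=D+2-\binom{r+2}2.
\end{equation}
By~\eqref{solset}, $\Sigma(\theta)$ is a sphere of positive radius centered at $s_0$ in $s_0+E$. In particular, $H_1$ is a hypersurface of data with exactly two global minimizers.

We also let $H_0$ be the open set of data with $Q\succ0$ and $c\ne0$. There we put $\lambda=\sigma\norm{s^*}$, $B=Q+\lambda I$ and $E=\{0\}$, where $s^*$ is the minimizer. For every $r\ge0$ and $\theta\in H_r$, the space
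\[
U(\theta):=\operatorname{span}\Sigma(\theta)=\{u\in\R^n:Bu\in\R c\}
\]
has dimension $r+1$ and contains $E$.

We use two standard facts~\cite[Chapters 2 and 4]{vdd}. Sets defined by first-order formulas from semialgebraic ones are semialgebraic. A semialgebraic map does not increase dimension, and it preserves dimension if its fibers are finite.

\begin{proposition}\label{prop:count}
Let $0\le r\le n-1$ and
\[
G_r:=\{\theta\in H_r:\ U(\theta)\subseteq S(z,\theta)\text{ for some }z\in Z\}.
\]
If $G_r$ has non-empty interior in $H_r$, then $p\ge r+1$ and $N\ge(r+1)(n-p)$.
\end{proposition}

\begin{proof}
The first inequality follows from $\dim U(\theta)=r+1$. For the second, we show that $r+1$ of the products can be predicted from the others and two scalars.

Take $(z,\theta)\in Z\times H_r$ with $U(\theta)\subseteq S_p$. Call $j$ a \emph{jump} of a subspace $V$ if $V$ contains a vector $x_j+w$ with $w\in S_{j-1}$. These are the indices at which $\dim(V\cap S_j)$ grows by one, so there are $\dim V$ of them.
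The jumps of $U(\theta)$ form a set $J\subseteq\{1,\dots,p\}$ of size $r+1$. All but one of them, say $j_0$, are jumps of $E$. Thus there are $\gamma\ne0$ and vectors $w_j\in S_{j-1}$ such that
\begin{equation}\label{jumps}
B(x_{j_0}+w_{j_0})=\gamma c,\qquad B(x_j+w_j)=0,\quad j\in J\setminus\{j_0\}.
\end{equation}
For fixed $J$ and $j_0$, let $T$ be the semialgebraic set of all triples $(z,\theta,\gamma)$ arising in this way. The set $G_r$ is the union of the projections of finitely many such sets.

Let $\xi_j\in\R^{n-j+1}$ be the coordinates of the projection of $Qx_j$ onto $S_{j-1}^\perp$, in the basis that the Gram--Schmidt process extracts from the projected coordinate vectors. We claim that the semialgebraic map
\begin{equation}\label{record}
(z,\theta,\gamma)\ \longmapsto\ \bigl(z,\ c,\ \lambda,\ \gamma,\ (\xi_j)_{j\in\{1,\dots,n\}\setminus J}\bigr)
\end{equation}
is injective on $T$.
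Consider two triples with the same image and with matrices $Q$ and $Q'$. Suppose, by induction, that they generate the same $x_1,\dots,x_{j-1}$ and that $Q=Q'$ on $S_{j-1}$. Then they generate the same $x_j$. By symmetry of $Q-Q'$, the vector
\[
\eta:=(Q-Q')x_j=(B-B')x_j
\]
is orthogonal to $S_{j-1}$.
If $j\notin J$, the equality of the two vectors $\xi_j$ gives $\eta=0$.
If $j\in J$, then~\eqref{jumps} gives $B(x_j+w_j)=B'(x_j+w_j')$. Since $B'w_j'=Bw_j'$, we get $\eta=Bw$ with $w=w_j'-w_j\in S_{j-1}$. Therefore $w^TBw=w^T\eta=0$, and $B\succeq0$ yields $\eta=Bw=0$.
So $Q=Q'$ on $S_j$, and the claim follows at $j=n$.

Counting the coordinates in~\eqref{record}, we obtain
\begin{equation}\label{count}
\dim T\le N+D+2-\sum_{j\in J}(n-j+1)\le N+D+2-(r+1)(n-p)-\binom{r+2}2.
\end{equation}
By assumption, $\dim T\ge\dim H_r$ for some $J$ and $j_0$. For $r\ge1$, comparison with~\eqref{dimH} ends the proof.

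For $r=0$, we show that~\eqref{record} still has finite fibers when $\gamma$ is deleted from the image.
The remaining entries determine $x_1,\dots,x_{j_0}$ and the action of $B\succ0$ on $S_{j_0-1}$. Projecting the first equation of~\eqref{jumps} onto $S_{j_0-1}$ gives $w_{j_0}=u+\gamma u'$, with $u,u'\in S_{j_0-1}$ determined by those entries.
Then $s^*=-u'-(x_{j_0}+u)/\gamma$, and the equation $\sigma\norm{s^*}=\lambda$ leaves at most two values of $\gamma$.
So~\eqref{count} improves by one, and it reads $D\le N+D-(n-p)$.
\end{proof}

For the third step, let $\bar\theta=(Q,c)\in\Omega$ have exactly two global minimizers $s_+$ and $s_-$.
Let $\Omega_\pm$ be the set of $\theta\in\Omega$ such that all points of $\Sigma(\theta)$ are strictly closer to $s_\pm$ than to $s_\mp$. Both sets are open, and both have $\bar\theta$ in their closure.
Indeed, with $d=s_+-s_-$ and $t>0$, every minimizer $s$ for the data $(Q,c-td)$ satisfies $d^Ts\ge d^Ts_+$, and symmetrically for $t<0$. Moreover,
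\begin{equation}\label{limit}
\theta_i\in\Omega_\pm,\quad\theta_i\to\bar\theta,\quad s_i\in\Sigma(\theta_i)\qquad\Longrightarrow\qquad s_i\to s_\pm.
\end{equation}
Let $L_\pm$ be the set of limit points of sequences $z_i\in\Lambda(\theta_i)$ with $\theta_i\in\Omega_\pm$ and $\theta_i\to\bar\theta$. By~(a), these are non-empty subsets of $\Lambda(\bar\theta)$.
The next lemma extends to reformulations the known fact that perturbing a hard case creates a local non-global minimizer (see, e.g.,~\cite{sxz}).

\begin{lemma}\label{lem:split}
Suppose that $\Lambda(\bar\theta)$ is the union of two disjoint compact sets $\Lambda_+\supseteq L_+$ and $\Lambda_-\supseteq L_-$. Then $M(\cdot,\theta)$ has a trap for every $\theta\in\Omega_+$ close enough to $\bar\theta$.
\end{lemma}

\begin{proof}
Take $0<\delta<\dist(\Lambda_+,\Lambda_-)$. Let $K$ and $K'$ be the compact sets of points of $Z$ whose distance from $\Lambda_-$ is at most $\delta$ and exactly $\delta$, respectively.
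Since $K'$ misses $\Lambda(\bar\theta)$, there is $\ell>m^*(\bar\theta)$ with $M(\cdot,\bar\theta)>\ell$ on $K'$.
Fix $z_-\in\Lambda_-$. For $\theta$ near $\bar\theta$ we have $M(z_-,\theta)<\ell$ and $M(\cdot,\theta)>\ell$ on $K'$. So the component of $z_-$ in the sublevel set of level $\ell$ lies in $K$.
If $\theta\in\Omega_+$ is close enough to $\bar\theta$, then $K\cap\Lambda(\theta)=\emptyset$, because otherwise $K$ would contain a point of $L_+$.
\end{proof}

We can now prove the main result. It only requires the reformulation to be valid near a single hard instance.

\begin{theorem}\label{th:main}
Consider a reformulation on $\Omega$ with $N$ variables and $p$ products, where $\Omega\cap H_1\ne\emptyset$. If $p=1$ or $N<2(n-p)$, then $M(\cdot,\theta)$ has a trap, and hence a local non-global minimizer, for all $\theta$ in an open set whose closure contains $\Omega\cap H_1$.
\end{theorem}

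\begin{proof}
By Proposition~\ref{prop:count}, the set $H_1\setminus G_1$ is dense in $H_1$. Take $\bar\theta\in(\Omega\cap H_1)\setminus G_1$, with minimizers $s_\pm$, and let $\cR$ be given by Lemma~\ref{lem:recover}. The sets
\[
\Lambda_\pm:=\{z\in Z:(z,\bar\theta,s_\pm)\in\cR\}
\]
are compact and their union is $\Lambda(\bar\theta)$. They contain $L_\pm$, by~\eqref{limit} and the compactness of $\cR$.
They are disjoint, because a common point $z$ would give $s_+,s_-\in S(z,\bar\theta)$, that is, $\bar\theta\in G_1$.
By Lemma~\ref{lem:split}, traps occur on an open set that has $\bar\theta$ in its closure. The union of these sets over all such $\bar\theta$ has the required properties.
\end{proof}

When $\Omega=\Theta$, Lemma~\ref{lem:recover} also gives $G_0=H_0$, so that $N\ge n-p$ always holds. Together with Theorems~\ref{th:upper} and~\ref{th:main}, this answers our question.

\begin{corollary}\label{cor:main}
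The least number of variables of a reformulation with $p$ products is $n-p$.
Trap-free reformulations with $p$ products exist if and only if $p\ge2$, and their least number of variables is $2(n-p)$.
\end{corollary}

\begin{remark}\label{rem:merit}
The equality of the optimal values, the way $M$ is evaluated and condition~(c) were used only to construct $\cR$. So Theorem~\ref{th:main} also holds for any continuous merit function $M$ with bounded sublevel sets as in~(a), whatever its optimal value and its cost, provided that solutions can be recovered from it cheaply and stably.
By this we mean that there are vectors $x_1,\dots,x_p$ as in~(b) and finitely many continuous maps $\psi_i(z,\theta)\in S(z,\theta)$, at least one of which takes a value in $\Sigma(\theta)$ whenever $z\in\Lambda(\theta)$.
It suffices to let $\cR$ consist of the triples $(z,\theta,\psi_i(z,\theta))$ with $(z,\theta)\in\mathcal A$ and $\psi_i(z,\theta)\in\Sigma(\theta)$, and to read $\min_zM(z,\bar\theta)$ for $m^*(\bar\theta)$ in Lemma~\ref{lem:split}.
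\end{remark}

More can be said when the reformulation is affine in the data, that is,
\begin{equation}\label{affine}
M(z,\theta)=c^Ta(z)+\tfrac12\tr\bigl(QA(z)\bigr)+b(z),
\end{equation}
with $A(z)$ symmetric. This covers changes of variables, semidefinite relaxations and their factorizations. In this class $m^{(1)}$ cannot be avoided.
The result is an analogue of Banchoff's observation that a tight polyhedral surface contains all the edges of its convex hull~\cite{banchoff}.

\begin{theorem}\label{th:contains}
Consider a trap-free reformulation of the form~\eqref{affine}, with any number of products. For all $s,y\in\R^n$ with $y\ne0$, there is $z\in Z$ such that $M(z,\theta)=m^{(1)}_\theta(s,y)$ for every $\theta\in\Theta$.
\end{theorem}

\begin{proof}
The equation $\norm{s+\alpha y}^2=\norm s^2+\norm y^2$ has two roots $\alpha_-<0<\alpha_+$, with product $-1$. The points $s_\pm:=s+\alpha_\pm y$ are exchanged by the reflection~\eqref{reflection} with $d=y$.
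Let $t_0\in(0,1)$ satisfy $t_0\alpha_++(1-t_0)\alpha_-=0$. Then $t_0\alpha_+^2+(1-t_0)\alpha_-^2=1$, and so
\begin{equation}\label{edge}
m^{(1)}_\theta(s,y)=t_0\,m_\theta(s_+)+(1-t_0)\,m_\theta(s_-),\qquad\forall\,\theta\in\Theta.
\end{equation}
Let $B$ be the orthogonal projector onto $y^\perp$ and $\bar\theta:=(B-\sigma\norm{s_+}I,-Bs_+)$. By~\eqref{solset}, $\Sigma(\bar\theta)=\{s_+,s_-\}$.

The map $g(z):=(\frac12A(z),a(z))$ is continuous, and Lemma~\ref{lem:recover}(i) gives $g(z)\in C(\theta)$ whenever $z\in\Lambda(\theta)$. On $\Lambda(\bar\theta)$ we can therefore write
\[
g(z)=t(z)\phi(s_+)+(1-t(z))\phi(s_-)
\]
with $t$ continuous. By~\eqref{limit}, $t=1$ on $L_+$ and $t=0$ on $L_-$.
If $t$ omitted the value $t_0$, the sets $\{t\ge t_0\}$ and $\{t\le t_0\}$ would satisfy the assumptions of Lemma~\ref{lem:split}, and a trap would exist.
So $t(z)=t_0$ for some $z\in\Lambda(\bar\theta)$. By~\eqref{edge}, the affine functions $\theta\mapsto M(z,\theta)$ and $\theta\mapsto m^{(1)}_\theta(s,y)$ have the same gradient and the same value at $\bar\theta$.
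\end{proof}

\section{Extension to stationary points}\label{sec:stat}
The scheme of~\cite{cdl} restarts at every non-global stationary point, and $m^{(1)}$ still has such points. In this section we first show that they cannot be removed cheaply. We then determine the price of making them more unstable.

Suppose that $Z$ is convex, for instance $Z=\R^N$, and that $M$ extends to a neighborhood of $Z\times\Omega$ with a continuous gradient $\nabla_zM$. Let $\Pi$ be the projection onto $Z$. As usual, $z$ is stationary if
\[
d(z,\theta):=\Pi\bigl(z-\nabla_zM(z,\theta)\bigr)-z
\]
vanishes. No assumption is made on the number of products needed for the gradient.

\begin{theorem}\label{th:stat}
Consider such a reformulation on $\Omega$, and assume that all stationary points are global minimizers, for every $\theta\in\Omega$. If $\Omega\cap H_r\ne\emptyset$, then
\[
p\ge r+1\qquad\text{and}\qquad N\ge(r+1)(n-p).
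\]
In particular, if $\Omega=\Theta$, then $p=n$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:count}, it is enough to show that every $\bar\theta\in\Omega\cap H_r$ belongs to $G_r$. The last statement is then the case $r=n-1$. Let $\cB$, $\mathcal A$ and $\cR$ be given by Lemma~\ref{lem:recover}, and put $e(z,\theta):=M(z,\theta)-m^*(\theta)$.

First, for each $\epsilon\in(0,1]$ we construct a continuous map $\zeta\colon\cB\to Z$ with $e(\zeta(\theta),\theta)\le\epsilon$.
Fix $z_0\in Z$ and let $\mathcal K$ be the compact subset of $Z\times\cB$ where $e\le1+\max_{\cB}e(z_0,\cdot)$.
By assumption, there is $\kappa\in(0,\epsilon]$ such that $\norm d^2\ge\kappa$ at all points of $\mathcal K$ with $e\ge\epsilon/2$.
Since $d^T\nabla_zM\le-\norm d^2$ and the gradient is uniformly continuous on compact sets, there is $\alpha\in(0,1]$ such that
\[
e(z+\alpha d,\theta)\le e(z,\theta)-\alpha\norm d^2+\alpha\kappa/2\qquad\text{on }\mathcal K.
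\]
Thus a step $z\mapsto z+\alpha d$ either reduces $e$ by at least $\alpha\kappa/2$ or ends with $e\le\epsilon$. In both cases it stays in $\mathcal K$. A sufficiently large fixed number of steps from $z_0$ defines $\zeta$.

Now let $g\in C(\bar\theta)$ be the average of $\phi$ over $r+1$ points of $\Sigma(\bar\theta)$ that span $U(\bar\theta)$. Fix $\tau>0$ such that $\bar\theta+\tau(\phi(s)-g)\in\cB$ for all $(z,\theta,s)\in\cR$.
Given $\delta>0$, by compactness we can take $\epsilon$ so small that $(\zeta(\theta),\theta)$ is always within distance $\delta$ of $\mathcal A$. Then
\[
\Gamma(\theta):=\conv\bigl\{\phi(s):\ (z',\theta',s)\in\cR,\ \norm{(z',\theta')-(\zeta(\theta),\theta)}\le\delta\bigr\}
\]
has non-empty convex values and a compact graph over $\cB$. Kakutani's theorem~\cite{kakutani} states that such a set-valued map from a compact convex set to itself has a fixed point. So there is $\theta_\delta\in\cB$ with
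\[
\theta_\delta\in\bar\theta+\tau\bigl(\Gamma(\theta_\delta)-g\bigr).
\]
Write the corresponding element of $\Gamma(\theta_\delta)$ as a convex combination of $D+1$ terms, and let $\delta\to0$ along a sequence on which all the terms converge. We obtain $(z,\theta)\in\mathcal A$ and $h$ with
\[
\theta-\bar\theta=\tau(h-g),\qquad h\in\conv\{\phi(s):(z,\theta,s)\in\cR\}.
\]
For $s\in\Sigma(\theta)$ and $\bar s\in\Sigma(\bar\theta)$, adding $m_\theta(s)\le m_\theta(\bar s)$ and $m_{\bar\theta}(\bar s)\le m_{\bar\theta}(s)$ gives $\ip{\theta-\bar\theta,\phi(s)-\phi(\bar s)}\le0$.
Averaging, we get $\tau\norm{h-g}^2\le0$. Hence $h=g$ and $\theta=\bar\theta$.

Let $P$ be the orthogonal projector onto $S(z,\bar\theta)^\perp$. By Lemma~\ref{lem:recover}, $\ip{g,(P,0)}=\ip{h,(P,0)}=0$. By~\eqref{proj}, $P$ annihilates the points that define $g$. So $U(\bar\theta)\subseteq S(z,\bar\theta)$.
\end{proof}

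\begin{remark}
The set of data for which $Q$ has at least $n-r$ positive eigenvalues is open and meets $H_r$. So the bounds of Theorem~\ref{th:stat} apply even when $Q$ is known to have at most $r$ negative eigenvalues, counted with multiplicity.
\end{remark}

\begin{remark}
Theorems~\ref{th:main} and~\ref{th:stat} hold with the same proofs for the trust-region subproblem of radius $\Delta$. In the definition of $H_r$, $r\ge1$, one requires $\lambda>0$ and $0<\norm{s_0}<\Delta$. The solution set is again a sphere centered at $s_0$ in $s_0+E$.
\end{remark}

For smooth parametrizations, an obstruction to removing stationary points is given in~\cite[Theorem~2.4]{lkb}.
Our last result quantifies it for problem~\eqref{model} and shows that the $(q+1)n$ variables of Proposition~\ref{prop:lifted} are optimal for every $q$. It needs neither semialgebraicity nor bounded sublevel sets.

\begin{theorem}\label{th:index}
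Let $Z$ be a smooth manifold of dimension $N$ without boundary. Let $M$ be of the form~\eqref{affine}, with $a$ of class $C^\infty$ and $A,b$ of class $C^2$, and let $\min_ZM(\cdot,\theta)=m^*(\theta)$ be attained for all $\theta\in\Theta$.
If, for all $\theta$, the Hessian has at least $q$ negative eigenvalues at every non-global stationary point, then $N\ge(q+1)n$.
\end{theorem}

\begin{proof}
For $s\in\R^n$ and a symmetric matrix $B$, let $\theta(s,B):=(B-\sigma\norm sI,-Bs)$. By Theorem~\ref{th:opt}, $s$ solves~\eqref{model} for these data if and only if $B\succeq0$. A direct computation gives
\begin{equation}\label{gap}
M(z,\theta(s,B))-m_{\theta(s,B)}(s)=\tfrac12\tr\bigl(BW_s(z)\bigr)+\beta_s(z),
\end{equation}
where
\[
W_s:=A-aa^T+(a-s)(a-s)^T,\qquad\beta_s:=b-\tfrac12\sigma\norm s\tr A+\tfrac16\sigma\norm s^3.
\]
As~\eqref{gap} is non-negative for all $B\succeq0$, we have $W_s(z)\succeq0$ and $\beta_s(z)\ge0$ for all $s$ and $z$.
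Choosing $s=a(z)$ gives $A-aa^T\succeq0$. Choosing $\norm s=\rho(z):=\sqrt{\tr A(z)}$ gives $b\ge\sigma\rho^3/3$. Consequently, for every $s$,
\begin{equation}\label{beta}
\beta_s\ge\tfrac16\sigma(\rho-\norm s)^2(2\rho+\norm s).
\end{equation}

At a minimizer $z_s$ of $M(\cdot,\theta(s,I))$, both $W_s$ and $\beta_s$ vanish. Hence $a(z_s)=s$ and $A(z_s)=ss^T$.
By Sard's theorem, we can fix a regular value $s$ of $a$ with no zero coordinate. We work in a chart around $z_s$, where the Jacobian $J$ of $a$ at $z_s$ has rank $n$.

The functions $W_s$, $A-aa^T$ and $\beta_s$ are positive semidefinite and vanish at $z_s$, so their first derivatives vanish there too.
By~\eqref{gap}, $z_s$ is stationary for every $B$, and it is non-global whenever $B\not\succeq0$.
For $B=\operatorname{diag}(t_1,\dots,t_n)$, the Hessian at $z_s$ is $P_0+\sum_{i=1}^nt_iP_i$, where $P_0$ and $P_i$ are the Hessians of $\beta_s$ and $\frac12(W_s)_{ii}$.
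The derivative of $\rho$ at $z_s$ along $h$ is $s^TJh/\norm s$. So~\eqref{beta} and $(W_s)_{ii}\ge(a_i-s_i)^2$ give
\begin{equation}\label{hess}
h^TP_0h\ge\sigma\frac{(s^TJh)^2}{\norm s},\qquad h^TP_ih\ge(Jh)_i^2,\quad i=1,\dots,n.
\end{equation}

Let $V$ be the common kernel of $P_0,\dots,P_n$. For $1\le i\le n$, let $V_i\supseteq V$ be the common kernel of all these matrices except $P_i$. We make three observations.
\begin{enumerate}[(i)]
\item Take $t_j=1$ for $j\ne i$ and $t_i<0$ close to zero. The Hessian has at least $N-\dim V_i$ positive eigenvalues, at least $\dim V$ zero eigenvalues and, by assumption, at least $q$ negative ones. So $\dim V_i-\dim V\ge q$.
\item If $h_i\in V_i$ and $h_1+\dots+h_n\in V$, then applying $P_i$ gives $P_ih_i=0$, that is, $h_i\in V$. So the spaces $V_i/V$ are linearly independent.
\item If $h\in V_i$, then~\eqref{hess} gives $(Jh)_j=0$ for $j\ne i$ and $s^TJh=0$. Since $s_i\ne0$, we get $V_i\subseteq\ker J$.
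\end{enumerate}
Therefore $N-n=\dim\ker J\ge qn$.
\end{proof}

\section{Conclusions}\label{sec:concl}
We have determined what it costs to replace the restarts of~\cite{cdl} by a better objective function.
With $p\ge2$ products per evaluation, removing traps raises the least number of variables from $n-p$ to exactly $2(n-p)$, and with one product it is impossible.
Removing all non-global stationary points requires reading the whole matrix.
Among smooth reformulations that are affine in the data, guaranteeing $q$ directions of negative curvature takes exactly $(q+1)n$ variables.

Some questions remain. If all local minimizers are required to be global, our bounds leave the least number of variables between $2(n-p)$ and $2(n-p)+4$.
We do not know whether condition~(c) can be dropped from Theorem~\ref{th:main}.
Finally, our results concern exact reformulations whose feasible set does not depend on the data. It would be of interest to know how much is saved when traps within a given tolerance of the optimal value are allowed.

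\begin{thebibliography}{99}

\bibitem{banchoff} T.~F. Banchoff. Tightly embedded 2-dimensional polyhedral manifolds. \emph{American Journal of Mathematics}, 87:462--472, 1965.

\bibitem{bvb} N.~Boumal, V.~Voroninski, and A.~S. Bandeira. Deterministic guarantees for Burer--Monteiro factorizations of smooth semidefinite programs. \emph{Communications on Pure and Applied Mathematics}, 73(3):581--608, 2020.

\bibitem{bhsw} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth. The gradient complexity of linear regression. In \emph{Conference on Learning Theory}, 2020.

\bibitem{bm} S.~Burer and R.~D.~C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. \emph{Mathematical Programming}, 95(2):329--357, 2003.

\bibitem{cd} Y.~Carmon and J.~C. Duchi. Gradient descent finds the cubic-regularized nonconvex Newton step. \emph{SIAM Journal on Optimization}, 29(3):2146--2178, 2019.

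\bibitem{cgt} C.~Cartis, N.~I.~M. Gould, and P.~L. Toint. Adaptive cubic regularisation methods for unconstrained optimization. Part I. \emph{Mathematical Programming}, 127(2):245--295, 2011.

\bibitem{cdl} A.~Cristofari, T.~Dehghan Niri, and S.~Lucidi. On global minimizers of quadratic functions with cubic regularization. arXiv:1711.01303, 2017.

\bibitem{vdd} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{hsy} Y.~Hsia, R.-L. Sheu, and Y.~Yuan. Theory and application of $p$-regularized subproblems for $p>2$. \emph{Optimization Methods and Software}, 32(5):1059--1077, 2017.

\bibitem{jyz} R.~Jiang, M.-C. Yue, and Z.~Zhou. An accelerated first-order method with complexity analysis for solving cubic regularization subproblems. arXiv:1911.12545, 2019.

\bibitem{kakutani} S.~Kakutani. A generalization of Brouwer's fixed point theorem. \emph{Duke Mathematical Journal}, 8:457--459, 1941.

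\bibitem{lkb} E.~Levin, J.~Kileel, and N.~Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512, 2022.

\bibitem{lieder} F.~Lieder. Solving large-scale cubic regularization by a generalized eigenvalue problem. \emph{SIAM Journal on Optimization}, 30(4):3345--3358, 2020.

\bibitem{lpr} S.~Lucidi, L.~Palagi, and M.~Roma. On some properties of quadratic programs with a convex quadratic constraint. \emph{SIAM Journal on Optimization}, 8(1):105--122, 1998.

\bibitem{martinez} J.~M. Mart{\'\i}nez. Local minimizers of quadratic functions on Euclidean balls and spheres. \emph{SIAM Journal on Optimization}, 4(1):159--176, 1994.

\bibitem{np} Y.~Nesterov and B.~T. Polyak. Cubic regularization of Newton method and its global performance. \emph{Mathematical Programming}, 108(1):177--205, 2006.

\bibitem{osv} L.~O'Carroll, V.~Srinivas, and A.~Vijayaraghavan. The Burer--Monteiro SDP method can fail even above the Barvinok--Pataki bound. arXiv:2211.12389, 2022.

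\bibitem{sxz} M.~Song, Y.~Xia, and J.~Zheng. On globally solving nonconvex trust region subproblem via projected gradient method. arXiv:2207.05597, 2022.

\bibitem{vbb} L.~Venturi, A.~S. Bandeira, and J.~Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. \emph{Journal of Machine Learning Research}, 20(133), 2019.

\bibitem{ww} I.~Waldspurger and A.~Waters. Rank optimality for the Burer--Monteiro factorization. arXiv:1812.03046, 2018.

\bibitem{wsx} J.~Wang, M.~Song, and Y.~Xia. Trust-region and $p$-regularized subproblems: local nonglobal minimum is the second smallest objective function value among all first-order stationary points. arXiv:2108.07963, 2021.

\bibitem{yannakakis} M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{Journal of Computer and System Sciences}, 43(3):441--466, 1991.

\end{thebibliography}

\end{document}
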